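\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\SGP}{\mathsf{SGP}}
\newcommand{\Dd}{D^{(d)}}
\newcommand{\Vd}{V^{(d)}}
\newcommand{\bd}{b^{(d)}}
\newcommand{\Dtil}{\widetilde{D}}
\newcommand{\Dhat}{\widehat{D}^{(d)}}
\newcommand{\pitil}{\tilde{\pi}}
\newcommand{\Ln}[2]{\|{#2}\|_{L^{#1}}}

\title{\bf Gaussian Process Limits for Apogee Paths:\\ Dependent Targets and Leapfrog Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Apogee to Apogee Path Sampler measures a Hamiltonian path by its \emph{apogees}, the times at which the dot product of the momentum and the gradient of the potential turns from positive to negative. For product targets and exact dynamics, Sherlock, Urbas and Ludkin showed that the scaled dot product tends to a stationary Gaussian process. We remove both restrictions. Under bounds on the derivatives of the potential, and with no assumption of independence, convexity or mixing, we show that the dot product is tight in $C^1$ and that every limit is a mixture of stationary Gaussian processes. We give a necessary and sufficient condition for a Gaussian limit, a rate of convergence, and a formula for the mean number of apogees. Leapfrog integration with step size $\epsilon$ adds an explicit drift of size $\epsilon^2\sqrt{d}$, so the limit is not stationary at the usual scaling, $\epsilon\propto d^{-1/4}$. The results apply to graphical, hierarchical and regression models, and a strongly log-concave counterexample shows that the permitted growth exponent for the third derivative is sharp.
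\end{abstract}

\section{Introduction}
\label{sec.intro}

Hamiltonian Monte Carlo \citep[HMC;][]{DuKe1987,Neal2011} explores a density $\pi(x)\propto\exp\{-U(x)\}$ on $\R^d$ by following a particle over the surface $U$. Its performance depends heavily on when the particle is stopped. The no U-turn sampler \citep{HoGe2014} stops when the path doubles back. The Apogee to Apogee Path Sampler (AAPS) of \citet{SUL2023} instead builds a path that contains a fixed number of \emph{apogees}, or local maxima of $U$. The cost of an iteration and the time that it spans are therefore determined by the sign changes of $p_t\cdot\nabla U(x_t)$, where $x_t$ and $p_t$ are the position and momentum.

Theorem 1 of \citet{SUL2023} describes this dot product for potentials $U(x)=\sum_i g(\sqrt{\nu_i}x_i)$, with independent scales $\nu_i$, under the exact dynamics. Each component then moves independently of the others, and the central limit theorem shows that the finite-dimensional distributions of $d^{-1/2}p_t\cdot\nabla U(x_t)$ approach those of a stationary Gaussian process. A corollary counts the apogees of that limit. Three questions remain: what happens when the components interact; what happens on the leapfrog path that the algorithm actually uses; and whether the apogees of the limit approximate those of the path.

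We are not aware of subsequent answers. \citet{GIST} place AAPS within a general class of reversible samplers. High-dimensional analyses of the no U-turn sampler, for Gaussian targets \citep{BoOb2024} and strongly log-concave targets \citep{Bala2026}, rest on concentration of the U-turn statistic about its mean. The dot product has mean zero, so its sign is decided entirely by its fluctuations. Scaling limits for dependent targets are available for the random walk Metropolis algorithm \citep{BrRo2000,YaRoRo2020}, but these do not require a central limit theorem along an interacting flow.

This article addresses all three questions. The main observation is that the dot product is a \emph{time derivative}. Integration by parts then expresses its fluctuations through a Poisson bracket, and that bracket is almost constant along the relevant flows even when the target has long-range dependence. It acts as a random covariance function, and the limit is Gaussian precisely when it obeys a law of large numbers. In return for allowing dependence we ask for more smoothness than \citet{SUL2023}, who need only $g\in C^1$, well-posed dynamics and moment conditions.

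Several of our tools are borrowed. The integration by parts formula is the classical Kubo--Martin--Schwinger condition \citep{GaVe1975}. Deducing normality from a concentrated Stein kernel follows \citet{Chat2009}, and deducing mixed normality from a slowly varying kernel follows the Wiener-space arguments of \citet{NoNu2010} and \citet{NNP2016}. The leading error term of the leapfrog step is standard \citep{HLW2006}.

Section \ref{sec.Ham} fixes notation. The limit theorems are stated in Section \ref{sec.limits} and applied to particular targets in Section \ref{sec.examples}, and Section \ref{sec.disc} discusses their limitations. Proofs are in the appendices.

\section{Hamiltonian dynamics and apogees}
\label{sec.Ham}

\subsection{Hamiltonian dynamics}

For each $d$, let $U=U^{(d)}\in C^3(\R^d)$ be bounded below, with $e^{-U}$ integrable. We use the identity mass matrix; a mass matrix $M$ is covered by applying the results to the law of $M^{1/2}x$. Write $z=(x,p)$, $H(z)=U(x)+|p|^2/2$ and $\pitil\propto e^{-H}$, where $|\cdot|$ is the Euclidean norm. The flow $\phi_t$ of
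\[
\dot{x}=p,\qquad \dot{p}=-\nabla U(x)
\]
exists for all time and preserves $\pitil$. Throughout, $Z=(X,P)\sim\pitil$ and $Z_t=(X_t,P_t)=\phi_t(Z)$. A function of $z$ is treated as a random variable by evaluating it at $Z$.

For functions $F$ and $G$ of $z$, the \emph{Hamiltonian vector field} and the \emph{Poisson bracket} are
\[
v_F=(\nabla_pF,-\nabla_xF),\qquad \{F,G\}=\nabla_xF\cdot\nabla_pG-\nabla_pF\cdot\nabla_xG=\nabla F\cdot v_G.
\]
We set $F_t=F\circ\phi_t$ and $\dot F=\{F,H\}$, so that $\md F_t/\md t=\dot F_t$.

A leapfrog step of size $\epsilon$ is the map $\psi_\epsilon(x,p)=(x',p')$ with
\[
x'=x+\epsilon p-\tfrac12\epsilon^2\nabla U(x),\qquad p'=p-\tfrac12\epsilon\,[\nabla U(x)+\nabla U(x')].
\]
Its inverse is $\psi_{-\epsilon}$, and the leapfrog path is $z_n=\psi_\epsilon^n(Z)$, $n\in\mathbb{Z}$.

\subsection{Apogees and the scaled dot product}

Let
\[
A(z)=\dot U(z)=p\cdot\nabla U(x)\qquad\mbox{and}\qquad \Dd(t)=\frac{1}{\sqrt d}A(Z_t).
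\]
The exact path has an apogee at time $t$ if $\Dd$ is positive immediately before $t$ and negative immediately after. The leapfrog path has an apogee at time $n\epsilon$ if $A(z_n)>0\ge A(z_{n+1})$.

We write $\SGP(0,V)$ for the centred stationary Gaussian process with covariance function $V$. Convergence in $C^1$ means locally uniform convergence of a function and its derivative. For random variables $Y=Y^{(d)}$ and constants $a_d$, we write $Y\prec a_d$ if
\[
\Ln{q}{Y}=O(a_dd^\delta)\quad\mbox{for every }q<\infty\mbox{ and every }\delta>0.
\]
Such bounds are always uniform over time arguments in a bounded interval. They may be added, multiplied and integrated over time. The maximum of $O(d)$ variables that are uniformly $\prec1$ is also $\prec 1$.

\section{Gaussian process limits}
\label{sec.limits}

\subsection{Dependent targets}

For each $d$, choose any norm $\|\cdot\|$ on $\R^d$ such that $|u|\le\sqrt d\,\|u\|$ for all $u$. The two main examples are the maximum norm and $|u|/\sqrt d$. Let $\Lambda_k(x)$ be the norm of the $k$th derivative of $\nabla U$:
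\[
\Lambda_k(x)=\sup_{\|u_1\|,\dots,\|u_k\|\le1}\big\|\nabla^{k+1}U(x)[u_1,\dots,u_k]\big\|.
\]

\begin{assumptions}
\label{ass.one}
For some $\beta\in[0,1/2)$,
\begin{equation}
\label{eq.deriv}
\|P\|\prec1,\qquad \exp\sqrt{\Lambda_1(X)}\prec1,\qquad \Lambda_2(X)\prec d^\beta.
\end{equation}
Further,
\begin{equation}
\label{eq.moments}
\E\left[|\nabla U|^4+|\nabla^2U\,\nabla U|^4+|\nabla^3U[P,P]|^4\right]=O(d^2).
\end{equation}
\end{assumptions}

Condition \eqref{eq.moments} says that three vectors have entries of order one on average. Neither condition asks for correlations to decay, and the Hessian may be unbounded. The role of the covariance will be played by the random function
\begin{equation}
\label{eq.Vd}
\Vd(t)=\frac{1}{2d}\{U,A_t+A_{-t}\}=\frac{1}{2d}\nabla U\cdot\nabla_p(A_t+A_{-t}).
\end{equation}
This is the response of the dot product at times $\pm t$ to a small push along the gradient at time $0$. In particular, $\Vd(0)=|\nabla U(X)|^2/d$.

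Theorem \ref{thrm.main} is proved in Appendix \ref{sec.proof.main}.

\begin{theorem}
\label{thrm.main}
Let Assumptions \ref{ass.one} hold.
\begin{enumerate}
\item[(a)] Every subsequence of dimensions has a further subsequence along which
\begin{equation}
\label{eq.limit}
(\Dd,\Vd)\Rightarrow(\Dtil,V),\qquad\mbox{where}\qquad \Dtil\mid V\sim\SGP(0,V).
\end{equation}
Here $V$ is a random covariance function. The first component converges in $C^1$, jointly with the finite-dimensional distributions of the second.
\item[(b)] For a deterministic covariance function $V$, we have $\Dd\Rightarrow\SGP(0,V)$ if and only if $\Vd(t)\to V(t)$ in probability for every $t$.
\item[(c)] Suppose that $\mathsf{Var}_\pi[f]\le c_d\,\E_\pi|\nabla f|^2$ for all $f\in C^1$, where $c_d\ge1$. Then, for every $t$ and every $\delta>0$,
\[
\big\|\Vd(t)-\mathsf{Cov}[\Dd(0),\Dd(t)]\big\|_{L^2}=O\big(c_d^{1/2}d^{\beta-1/2+\delta}\big).
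\]
Moreover, any fixed linear combination $Y=\sum_{j=1}^n\theta_j\Dd(t_j)$, with variance $\sigma_d^2>0$, is within total variation distance $O(\sigma_d^{-2}c_d^{1/2}d^{\beta-1/2+\delta})$ of $\mathsf{N}(0,\sigma_d^2)$.
\end{enumerate}
\end{theorem}

Subsequences are needed in (a) because nothing has been assumed to link the targets in different dimensions. The whole sequence converges whenever the finite-dimensional distributions of $\Vd$ do.

By (c), every limit is Gaussian if the Poincar\'e constant $c_d$ is $O(d^\gamma)$ for some $\gamma<1-2\beta$. For a log-concave target, the Poincar\'e constant is at most a universal multiple of $\log d$ times the largest eigenvalue of the covariance matrix \citep{Klar2023}, so it is enough that this eigenvalue is $O(d^\gamma)$. When $\beta=0$ and $c_d$ is bounded, (c) gives the Berry--Esseen rate $d^{-1/2}$ up to a factor of $d^{o(1)}$.

\subsection{The leapfrog path}

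The leapfrog path is not stationary under $\pitil$, so we need slightly more control over the potential.

\begin{assumptions}
\label{ass.two}
Assumptions \ref{ass.one} hold with $\beta=0$, $U\in C^4$, and
\[
\sup_{\|y-X\|\le1}\Lambda_k(y)\prec1,\qquad k=1,2,3.
\]
\end{assumptions}

Define
\[
B(z)=\frac{1}{12}\,p\cdot\nabla^2U(x)\,p-\frac{1}{24}|\nabla U(x)|^2
\qquad\mbox{and}\qquad
\bd(t)=\frac1d\int_0^t\{A_s,B\}\,\md s.
\]
The function $B$ is the first correction in the modified Hamiltonian of the leapfrog step. Below, $\|\cdot\|_F$ is the Frobenius norm. Theorem \ref{thrm.leap} is proved in Appendix \ref{sec.proof.leap}.

\begin{theorem}
\label{thrm.leap}
Let Assumptions \ref{ass.two} hold, let $0<\epsilon=\epsilon_d\le d^{-a}$ for some $a>0$, and set $\lambda_d=\epsilon^2\sqrt d$. There are random $C^1$ functions $\Dhat$, with $\Dhat(n\epsilon)=A(z_n)/\sqrt d$ for every $n$, such that
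\begin{equation}
\label{eq.expansion}
\lambda_d^{-1}\big(\Dhat-\Dd\big)-\bd\to0\quad\mbox{in $C^1$, in probability.}
\end{equation}
The subsequence in \eqref{eq.limit} can be chosen so that, jointly, $\bd\Rightarrow b$ in $C^1$ and $\Dtil\mid(V,b)\sim\SGP(0,V)$. Along it,
\[
\Dhat\Rightarrow\Dtil+\lambda b\quad\mbox{if }\lambda_d\to\lambda<\infty,
\qquad\quad
\Dhat/\lambda_d\Rightarrow b\quad\mbox{if }\lambda_d\to\infty.
\]
The drift satisfies $b(0)=0$, $\E\,b(t)=\lim\E[BA_t]/d$ and
\begin{equation}
\label{eq.slope}
\E\,b'(0)=\lim\frac{\E\|\nabla^2U\|_F^2}{4d}\ge\frac14\big(\E\,V(0)\big)^2.
\end{equation}
It is deterministic if the Poincar\'e constant of $\pi$ is $O(d^\gamma)$ for some $\gamma<1$.
\end{theorem}

By \eqref{eq.slope}, the drift cannot vanish unless $\Dtil$ does. Hence, within this range of step sizes, a non-zero limit for the exact path is also the limit for the leapfrog path if and only if $\epsilon=o(d^{-1/4})$. At the scaling $\epsilon=hd^{-1/4}$ of \citet{BePi2013}, the limit is $\Dtil+h^2b$, whose mean varies with time.

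\subsection{The number of apogees}

Convergence in $C^1$ controls the sign changes, and a separate argument controls their expected number. Let $N^{(d)}(T)$ be the number of apogees of the exact path in $(0,T)$. The following is proved in Appendix \ref{sec.proof.cor}.

\begin{corollary}
\label{cor.N}
Let Assumptions \ref{ass.one} hold, and suppose that \eqref{eq.limit} holds with $V(0)>0$ almost surely.
\begin{enumerate}
\item[(a)] On any bounded interval, the number and the times of the apogees of the exact path converge in distribution to those of the downcrossings of zero by $\Dtil$. In the setting of Theorem \ref{thrm.leap} with $\lambda_d\to\lambda<\infty$, the same is true of the leapfrog path and $\Dtil+\lambda b$.
\item[(b)] If $\E[d/|\nabla U|^2]=O(1)$, then
\[
\E\,N^{(d)}(T)\to\frac{T}{2\pi}\,\E\sqrt{\frac{-V''(0)}{V(0)}}.
\]
If, in addition, $V$ is deterministic, then
\begin{equation}
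\label{eq.rate}
\E\,N^{(d)}(T)=\frac{T}{2\pi}\sqrt{\frac{3\,\E\|\nabla^2U\|_F^2+\E[\nabla U\cdot\nabla^2U\,\nabla U]}{\E|\nabla U|^2}}+o(1).
\end{equation}
\end{enumerate}
\end{corollary}

The right-hand side of \eqref{eq.rate} involves only expectations under $\pi$. It converts a number of apogees into a typical integration time without reference to the dynamics.

The extra condition in (b) holds, for example, if $cI\preceq\nabla^2U\preceq CI$ for constants $c,C>0$. In that case $\nabla U(X)$ has a density bounded by $(C/(2\pi c^2))^{d/2}$, so $\Pb(|\nabla U|\le r\sqrt d)\le(C'r)^d$ for a constant $C'$ and all $r>0$.

\section{Example targets}
\label{sec.examples}

The three propositions in this section are proved in Appendix \ref{sec.proof.examples}.

\subsection{Graphical, mean-field and hierarchical models}

\begin{proposition}
\label{prop.graph}
Let $U\in C^4$ and $M=\mathrm{diag}(m_1,\dots,m_d)$, with $m_i\ge1$ and $\sum_im_i=O(d)$. Suppose that, for $k=1,2,3$ and every integer $q\ge1$,
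\[
C_{k,q}:=\sup_d\max_i\frac{1}{m_i}\sum_{j_1,\dots,j_k}\Big\|\sup_{|y-X|_\infty\le1}|\partial_i\partial_{j_1}\cdots\partial_{j_k}U(y)|\Big\|_{L^q}<\infty,
\]
and that $C_{1,q}=o(q^2)$ as $q\to\infty$. Then the law of $M^{1/2}X$ satisfies Assumptions \ref{ass.two}.
\end{proposition}

\emph{Graphical and mean-field models.} Let $U$ be a sum of $O(d)$ terms, each involving a bounded number of components and having uniformly bounded derivatives of orders two to four. The proposition applies with $m_i$ equal to the number of terms that involve $x_i$, whatever the graph and however strong the interactions. It applies with $M=I$ to $U=\sum_ig(x_i)+d^{-1}\sum_{i,j}w(x_i,x_j)$ when $g$ and $w$ obey the same derivative bounds.

\emph{The lattice $\phi^4$ model.} Let $U=\sum_i(x_i^4+\alpha x_i^2)+\alpha'\sum_{i\sim j}(x_i-x_j)^2$ on a discrete torus of fixed spatial dimension, for any real $\alpha$ and $\alpha'$. For even $q\ge4$ we have $\E[X_i^{q-3}\partial_iU]=(q-3)\E X_i^{q-4}$. H\"older's inequality and translation invariance then give $4\Ln{q}{X_i}^4\le C\Ln{q}{X_i}^2+q$, so $C_{1,q}=O(q^{1/2})$. Theorems \ref{thrm.main}(a) and \ref{thrm.leap} therefore hold at all parameter values, including critical ones.

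\emph{A hierarchical model.} Let $\theta\sim\mathsf N(0,1)$ and, given $\theta$, let the other $d-1$ components be independent $\mathsf N(0,1/(2+\sin\theta))$ variables. The proposition applies with mass $d$ for $\theta$ and mass $1$ for the rest. Here $\Vd(0)\Rightarrow2+\sin\theta$, so proper mixtures do occur in \eqref{eq.limit}.

\emph{Product targets.} Let $U=\sum_ig(\sqrt{\nu_i}x_i)$, where $g$ has bounded derivatives of orders two to four and the $\nu_i$ are bounded, independent and identically distributed. Then $\Vd(t)$ and $\bd(t)$ are averages of independent terms and converge to deterministic limits. Thus the limit of \citet{SUL2023} holds in $C^1$, and the leading term of \eqref{eq.rate} tends to
\[
\frac{T}{2\pi}\sqrt{\frac{\E[\nu^2]}{\E[\nu]}}\sqrt{\frac{\E[3(g'')^2+(g')^2g'']}{\E[(g')^2]}},
\]
where the expectations involving $g$ are under the density proportional to $e^{-g}$. This agrees with the dependence on $\nu$ in their Corollary 1. For $g(x)=x^2/2$, direct calculation gives $V(t)=\E[\nu\cos(2\sqrt\nu\,t)]$ and $b(t)=\E[\nu^{3/2}\sin(2\sqrt\nu\,t)]/8$.

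\subsection{Regression models}

The Hessian need not be sparse or have bounded row sums.

\begin{proposition}
\label{prop.reg}
Let $U(x)=\frac12x\cdot\Omega x+\sum_{j=1}^n\ell_j(w_j\cdot x)$, where $n$ is arbitrary and the $\ell_j$ have uniformly bounded second and third derivatives. Suppose that $\Omega$ and $\sum_jw_jw_j^\top$ have bounded spectral norms, and that $\max_j|w_j|=O(d^{-\gamma})$ for some $\gamma\in(0,1/2]$. Then Assumptions \ref{ass.one} hold with $\beta=1/2-\gamma$.
\end{proposition}

This covers logistic regression with a Gaussian prior whenever the whitened design has polynomially small leverages.

\subsection{A target with no Gaussian limit}

One might expect strong convexity and a Lipschitz Hessian to be enough for Theorem \ref{thrm.main}. They are not.

\begin{proposition}
\label{prop.counter}
There are smooth potentials with $\frac34I\preceq\nabla^2U\preceq\frac54I$ and uniformly Lipschitz Hessians that satisfy \eqref{eq.moments}, and satisfy \eqref{eq.deriv} with $\beta=1/2$, but for which no subsequence of $\Dd$ converges to a mixture of stationary Gaussian processes, even in finite-dimensional distributions.
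\end{proposition}

\section{Discussion}
\label{sec.disc}

We have shown that the Gaussian process description of apogees does not depend on independence between components. For the targets considered here, dependence enters the exact limit only through a possibly random covariance function, and leapfrog integration enters only through a drift.

Our assumptions exclude the roughest product targets allowed by \citet{SUL2023}. Such a target can be appended as an independent block, since the dot products add, but then we obtain only finite-dimensional convergence. We have not treated step sizes that stay fixed as $d$ grows, and for the leapfrog path we have proved convergence of the number of apogees in distribution but not in mean. Regression with a dense design and $n$ proportional to $d$ also lies outside Proposition \ref{prop.reg}.

\appendix

\section{Proofs of results in Section \ref{sec.limits}}

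\subsection{Preliminary lemmas}

Assumptions \ref{ass.one} are in force. We give $\R^{2d}$ the norm $\|(x,p)\|=\max(\|x\|,\|p\|)$, and give multilinear maps the induced norms. Since $|u|\le\sqrt d\|u\|$,
\begin{equation}
\label{eq.dual}
|\nabla F\cdot\zeta|\le2d\|v_F\|\|\zeta\|,\qquad |\nabla^2F[\zeta,\zeta']|\le2d\|\nabla v_F\|\|\zeta\|\|\zeta'\|.
\end{equation}
In particular, $|\{F,G\}|\le2d\|v_F\|\|v_G\|$. We use the standard identities
\begin{equation}
\label{eq.sympl}
v_{\{F,G\}}=(\nabla v_F)v_G-(\nabla v_G)v_F,\qquad v_{F_t}=(\nabla\phi_t)^{-1}\,v_F\circ\phi_t,\qquad\{F_t,G_t\}=\{F,G\}_t,
\end{equation}
of which the last two hold because $\phi_t$ is symplectic. We also use Taylor's formula in the form
\begin{equation}
\label{eq.taylor}
y'(0)=y(1)-y(0)-\int_0^1(1-s)y''(s)\,\md s.
\end{equation}
For a stationary process $y$, this bounds the moments of $y'$ by those of $y$ and $y''$.

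\begin{lemma}
\label{lem.ibp}
If $F,G\in C^1$, and $G\dot F$, $\{F,G\}$ and $|G||\nabla F|$ are integrable, then $\E[G\dot F]=\E\{F,G\}$.
\end{lemma}

\begin{proof}
If $K\in C^1$ has compact support then $\int\{F,K\}\,\md z=0$. For $F\in C^2$ this holds because $v_F$ has zero divergence, and for $F\in C^1$ it follows by mollification. Take $K=\chi_rGe^{-H}$, where $\chi_r(z)=\chi(z/r)$ and $\chi$ is a smooth cut-off equal to $1$ near $0$. Then
\[
\E\big[\chi_r(\{F,G\}-G\dot F)+G\{F,\chi_r\}\big]=0.
\]
Now let $r\to\infty$.
\end{proof}

In each application below, the integrability conditions follow from \eqref{eq.dual} and the moment bounds already obtained.

Call a sequence of functions $F\in C^2$ \emph{regular} if $\|v_F\|\prec1$ and $\|\nabla v_F\|\prec d^\beta$. Call a sequence $S\in C^1$ \emph{slow} if $S\prec1$ and $\|v_S\|\prec d^{\beta-1}$. Both classes are linear spaces. Let $J_{s,t}=\nabla\phi_{t-s}(Z_s)$.

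\begin{lemma}
\label{lem.reg}
\begin{enumerate}
\item[(a)] For every $T$, $\sup_{|s|,|t|\le T}\|J_{s,t}\|\prec1$.
\item[(b)] If $F$ is regular then so is $F_t$, and if $S$ is slow then so is $S_t$.
\item[(c)] The functions $H$, $U$ and $A$ are regular.
\item[(d)] If $F$ and $G$ are regular then $\{F,G\}/d$ is slow.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\omega=(1+\int_{-T}^T\Lambda_1(X_s)\md s)^{1/2}$. A tangent vector $(y,y')$ obeys $y''=-\nabla^2U(X_t)y$, so the quantity $\omega\|y\|+\|y'\|$ grows at a relative rate of at most $\omega+\Lambda_1(X_t)/\omega$. Gr\"onwall's inequality gives $\|J_{s,t}\|\le2\omega e^{(2T+1)\omega}$. For any $c>0$, the function $r\mapsto\cosh(c\sqrt r)$ is convex on $[0,\infty)$. By Jensen's inequality, stationarity and \eqref{eq.deriv},
\[
\E\cosh(c\omega)\le\E\cosh\big(c\sqrt{1+2T\Lambda_1(X)}\big)=O(d^\delta)\quad\mbox{for every }\delta>0.
\]

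(b) Variation of constants gives
\[
\nabla^2\phi_t[\zeta,\zeta']=\int_0^tJ_{s,t}\,\nabla^2v_H(Z_s)[J_{0,s}\zeta,J_{0,s}\zeta']\,\md s.
\]
Since $\|\nabla^2v_H\|\le\Lambda_2$, we have $\|\nabla^2\phi_t\|\prec d^\beta$. Both claims now follow from (a), stationarity, the second identity in \eqref{eq.sympl} and its derivative,
\[
(\nabla v_{F_t})\zeta=J_{t,0}\big(\nabla v_F(Z_t)J_{0,t}\zeta-\nabla^2\phi_t[\zeta,v_{F_t}]\big).
\]

(c) Apply \eqref{eq.taylor} to $y(t)=P_t$, for which $y'=-\nabla U$ and $y''=-\nabla^2U\,P_t$. This gives $\|\nabla U\|\prec1$. The claim follows from \eqref{eq.deriv} and the formulae $v_H=(p,-\nabla U)$, $v_U=(0,-\nabla U)$ and $v_A=(\nabla U,-\nabla^2U\,p)$.

(d) Combine \eqref{eq.dual} with the first identity in \eqref{eq.sympl}.
\end{proof}

The next lemma shows that slow functions are nearly conserved, although they need not be concentrated. It also removes the factors of $d^\delta$ from bounds on brackets.

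\begin{lemma}
\label{lem.slow}
\begin{enumerate}
\item[(a)] If $S$ is slow then $\Ln{2}{S_t-S}=O(d^{\beta-1/2+\delta})$ for every $\delta>0$.
\item[(b)] If $F$ and $G$ are regular, and $\Ln{4}{\dot F}$ and $\Ln{4}{G}$ are $O(\sqrt d)$, then
\[
\Ln{2}{\{F,G\}/d}\le\Ln{4}{\dot F}\Ln{4}{G}/d+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G=S_t-S=\int_0^t\dot S_s\,\md s$. By Lemma \ref{lem.ibp}, $\E\,G^2=\int_0^t\E\{S_s,G\}\,\md s$. Both $S_s$ and $G$ are slow, so \eqref{eq.dual} gives $\{S_s,G\}\prec d^{2\beta-1}$.

(b) The function $S=\{F,G\}/d$ is slow, so $\{F,S\}\prec d^\beta$. Lemma \ref{lem.ibp}, applied to $F$ and $GS$, gives
\[
\E\,S^2=\frac1d\E[\dot FGS]-\frac1d\E[G\{F,S\}]\le\frac1d\Ln{4}{\dot F}\Ln{4}{G}\Ln{2}{S}+o(1),
\]
because $\beta<1/2$. Solving this quadratic inequality proves the claim.
\end{proof}

\begin{lemma}
\label{lem.tight}
Under \eqref{eq.moments} alone, $A$, $\dot A$ and $\ddot A$ have $L^4$ norms that are $O(\sqrt d)$, and $\Dd$ is tight in $C^1$.
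\end{lemma}

\begin{proof}
First, $\E A^4=3\,\E|\nabla U|^4$. Next,
\[
\dot A=p\cdot\nabla^2U\,p-|\nabla U|^2,\qquad\ddot A=\nabla^3U[p,p,p]-4p\cdot\nabla^2U\,\nabla U.
\]
Given $X$, $\ddot A$ is an odd cubic polynomial in the Gaussian vector $P$. Hypercontractivity and the Gaussian Poincar\'e inequality give
\[
\E[\ddot A^4\mid X]\le3^6\,\E[\ddot A^2\mid X]^2\le3^6\,\E\big[\,|3\nabla^3U[P,P]-4\nabla^2U\,\nabla U|^4\mid X\big].
\]
So $\Ln{4}{\ddot A}=O(\sqrt d)$, and \eqref{eq.taylor} gives the same bound for $\dot A$. By stationarity, $\Dd$ is bounded in mean square in the Sobolev space $W^{2,2}[-T,T]$, which embeds compactly in $C^1[-T,T]$.
\end{proof}

\subsection{Proof of Theorem \ref{thrm.main}}
\label{sec.proof.main}

\begin{proof}
(a) By Lemma \ref{lem.reg}, $\Vd(t)$ is slow for each $t$. Lemma \ref{lem.slow}(b) with $F=U$, together with Lemma \ref{lem.tight}, gives
\begin{equation}
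\label{eq.Vlip}
\Ln{2}{\Vd(t)}=O(1),\qquad\Ln{2}{\Vd(t)-\Vd(s)}\le C|t-s|+o(1).
\end{equation}
We may therefore pass to a subsequence along which $\Dd\Rightarrow\Dtil$ in $C^1$, jointly with $(\Vd(t))_{t\in\mathbb Q}\Rightarrow(V(t))_{t\in\mathbb Q}$.

Fix rational $t_1,\dots,t_n$ and $\theta_1,\dots,\theta_n$, and set
\begin{equation}
\label{eq.FYS}
F=\sum_j\theta_jU_{t_j},\qquad Y=\frac{\dot F}{\sqrt d}=\sum_j\theta_j\Dd(t_j),\qquad S=\frac{\{F,\dot F\}}{d}.
\end{equation}
Then $F$ and $\dot F$ are regular and $S$ is slow. By \eqref{eq.sympl},
\[
S=\frac1d\sum_{j,k}\theta_j\theta_k\,\{U,A_{t_k-t_j}\}\circ\phi_{t_j}.
\]
Lemma \ref{lem.slow}(a) allows us to drop each $\phi_{t_j}$. Symmetrising in $j$ and $k$, we obtain
\begin{equation}
\label{eq.Sapprox}
S-\sum_{j,k}\theta_j\theta_k\Vd(t_k-t_j)\to0\quad\mbox{in }L^2.
\end{equation}

Let $R=r(\Vd(s_1),\dots,\Vd(s_m))$, where the $s_i$ are rational and $r$ is smooth with compact support. Then $R$ is slow, so $\{F,R\}\prec d^\beta$. For real $u$, Lemma \ref{lem.ibp} with $G=e^{\mathrm iuY}R$ gives
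\begin{equation}
\label{eq.stein}
\E[Ye^{\mathrm iuY}R]=\mathrm iu\,\E[Se^{\mathrm iuY}R]+d^{-1/2}\,\E[e^{\mathrm iuY}\{F,R\}].
\end{equation}
The last term tends to $0$. Both $Y$ and $S$ are bounded in $L^2$, so we may pass to the limit using \eqref{eq.Sapprox}. Write $\widetilde Y=\sum_j\theta_j\Dtil(t_j)$ and $\Sigma=\sum_{j,k}\theta_j\theta_kV(t_k-t_j)$. Since $r$ and the $s_i$ are arbitrary,
\[
\E[\widetilde Ye^{\mathrm iu\widetilde Y}\mid V]=\mathrm iu\,\Sigma\,\E[e^{\mathrm iu\widetilde Y}\mid V].
\]
Take a regular conditional law of $\Dtil$ given $V$. Almost surely, this identity holds for all rational choices of $u$, $t_j$ and $\theta_j$ at once, and hence for all $u$ by continuity. The conditional characteristic function $\varphi$ of $\widetilde Y$ thus solves $\varphi'(u)=-u\Sigma\varphi(u)$, so $\varphi(u)=\exp(-u^2\Sigma/2)$. In particular, $\Sigma\ge0$.

The function $V$ is even by \eqref{eq.Vd}. Hence, given $V$, the restriction of $\Dtil$ to $\mathbb Q$ is centred Gaussian with covariance $V(t-s)$. Because $\Dtil$ has continuous paths, it is conditionally Gaussian at all times, and its covariance function is a continuous extension of $V$ to $\R$. Finally, \eqref{eq.Vlip} and the approximation theorem for weak convergence \citep[Theorem 3.2]{Bill1999} extend the joint convergence of $\Vd$ from rational to real times.

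(b) Sufficiency is immediate from (a). Conversely, suppose that $\Dd\Rightarrow\SGP(0,V_0)$ with $V_0$ deterministic, and let $(\Dtil,V)$ be any limit from (a). The characteristic functions of $\Dtil(0)$ and $\Dtil(0)+\Dtil(t)$ give, for all $u$,
\[
\E\,e^{-u^2V(0)/2}=e^{-u^2V_0(0)/2},\qquad\E\,e^{-u^2(V(0)+V(t))}=e^{-u^2(V_0(0)+V_0(t))}.
\]
By uniqueness of Laplace transforms, $V(t)=V_0(t)$ almost surely. As this holds for every limit, $\Vd(t)\to V_0(t)$ in probability.

(c) The product measure $\pitil$ satisfies a Poincar\'e inequality with constant $c_d$. For any slow $S$, therefore,
\begin{equation}
\label{eq.var}
\mathsf{Var}[S]\le c_d\,\E|v_S|^2\le2dc_d\,\E\|v_S\|^2=O(c_dd^{2\beta-1+2\delta}).
\end{equation}
By Lemma \ref{lem.ibp} and stationarity, $\E\,\Vd(t)=\E[AA_t]/d$. This proves the first claim.

Now define $F$, $Y$ and $S$ by \eqref{eq.FYS}, with real $t_j$ and $\theta_j$. Lemma \ref{lem.ibp} gives $\E S=\sigma_d^2$. For continuous $h:\R\to[0,1]$ and $\mathcal N\sim\mathsf N(0,1)$, Stein's equation $f'(y)-yf(y)=h(y)-\E h(\mathcal N)$ has a bounded $C^1$ solution with $|f'|\le2$ \citep[Lemma 2.4]{CGS2011}. Lemma \ref{lem.ibp} with $G=f(Y/\sigma_d)$ yields
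\[
|\E h(Y/\sigma_d)-\E h(\mathcal N)|=\big|\E[f'(Y/\sigma_d)(1-S/\sigma_d^2)]\big|\le2\sigma_d^{-2}\sqrt{\mathsf{Var}[S]}.
\]
Take the supremum over $h$ and apply \eqref{eq.var}.
\end{proof}

\subsection{Proof of Theorem \ref{thrm.leap}}
\label{sec.proof.leap}

\begin{proof}
We have
\begin{equation}
\label{eq.vB}
v_B=\Big(\tfrac16\nabla^2U\,p,\ \tfrac1{12}\big(\nabla^2U\,\nabla U-\nabla^3U[p,p]\big)\Big)
\qquad\mbox{and}\qquad
\dot A=12B-\tfrac12|\nabla U|^2.
\end{equation}
Under Assumptions \ref{ass.two}, $B$ and $|\nabla U|^2$ are regular with $\beta=0$. Hence $\dot A$ is regular, and $\|v_{\ddot A}\|\prec1$ by \eqref{eq.sympl}. Also $12\dot B=\ddot A+p\cdot\nabla^2U\,\nabla U$, so $\Ln{4}{\dot B}=O(\sqrt d)$.

Write $W(t)=\{A_t,B\}/d$, the derivative of $\bd(t)$. Then $W(t)$ and $W'(t)=\{\dot A_t,B\}/d$ are slow, and $W''(t)\prec1$.

\medskip\noindent\emph{Step 1: a good event.} Fix $T$ and a small $\delta>0$, and let $L=d^\delta$. By Lemma \ref{lem.reg}, Markov's inequality and a union bound, the following hold with probability tending to $1$:
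\begin{itemize}
\item $\|v_H(Z)\|\le L$, and $\|J_{s,t}\|\le L$ for $|s|,|t|\le T+1$;
\item $\Lambda_1,\Lambda_2,\Lambda_3\le L$ within distance $1$ of $X_{k/d}$, for every integer $k$ with $|k|\le(T+2)d$.
\end{itemize}
We work on this event in Steps 2 and 3. Since $\dot Z_s=J_{0,s}v_H(Z)$ has norm at most $L^2$, for large $d$ the bounds on the $\Lambda_k$ hold throughout the tube
\[
\mathcal T=\{z:\|z-Z_s\|\le1/2\mbox{ for some }|s|\le T+1\}.
\]
We write $O_L(\cdot)$ for a bound that hides a constant times a fixed power of $L$, and take $\delta$ so small that every term $O_L(\epsilon)$ below tends to $0$. On $\mathcal T$, the fields $v_H$, $v_A$ and $v_B$ and their first derivatives are $O_L(1)$.

\medskip\noindent\emph{Step 2: the error in the path.} For $z$ within distance $1/4$ of the exact path, Taylor expansion gives
\begin{align*}
\phi_\epsilon(z)&=Q_\epsilon(z)+\epsilon^3\big(-\tfrac16\nabla^2U\,p,\ \tfrac16w\big)+O_L(\epsilon^4),\\
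\psi_\epsilon(z)&=Q_\epsilon(z)+\epsilon^3\big(0,\ \tfrac14w\big)+O_L(\epsilon^4),
\end{align*}
where $w=\nabla^2U\,\nabla U-\nabla^3U[p,p]$ and $Q_\epsilon$ is the common expansion to second order. Thus, by \eqref{eq.vB},
\[
\psi_\epsilon(z)=\phi_\epsilon(z)+\epsilon^3v_B(z)+O_L(\epsilon^4).
\]
At the same points, $\nabla\phi_\epsilon=I+O_L(\epsilon)$ and $\nabla^2\phi_\epsilon=O_L(\epsilon)$. Define
\[
\xi(t)=\int_0^tJ_{s,t}\,v_B(Z_s)\,\md s=O_L(1),\qquad r_n=z_n-Z_{n\epsilon}-\epsilon^2\xi(n\epsilon),\qquad J_n=J_{n\epsilon,(n+1)\epsilon}.
\]
Let $0\le n\epsilon\le T$. If $\|r_n\|\le\epsilon^2$ then $z_n-Z_{n\epsilon}=O_L(\epsilon^2)$, and so
\[
z_{n+1}-Z_{(n+1)\epsilon}=J_n(z_n-Z_{n\epsilon})+\epsilon^3v_B(Z_{n\epsilon})+O_L(\epsilon^4).
\]
Also $\xi((n+1)\epsilon)=J_n\xi(n\epsilon)+\epsilon v_B(Z_{n\epsilon})+O_L(\epsilon^2)$. Subtracting gives
\[
r_{n+1}=J_nr_n+O_L(\epsilon^4).
\]
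Now $r_0=0$, and any product of consecutive $J_k$ is of the form $J_{s,t}$, with norm at most $L$. So if $\|r_k\|\le\epsilon^2$ for all $k\le n$, then $r_{n+1}=O_L(\epsilon^3)$, which is at most $\epsilon^2$ in norm for large $d$. By induction, and because $J_n=I+O_L(\epsilon)$,
\begin{equation}
\label{eq.rn}
r_n=O_L(\epsilon^3),\qquad r_{n+1}-r_n=O_L(\epsilon^4).
\end{equation}
Negative times are handled by replacing $\epsilon$ with $-\epsilon$.

\medskip\noindent\emph{Step 3: the error in the dot product.} By the chain rule, $\nabla A(Z_t)\cdot J_{s,t}v_B(Z_s)=\{A_{t-s},B\}(Z_s)$. Hence
\[
c(t):=\frac1d\nabla A(Z_t)\cdot\xi(t)=\int_0^tW(t-s)\circ\phi_s\,\md s.
\]
Let $\rho_n=A(z_n)/\sqrt d-\Dd(n\epsilon)-\lambda_dc(n\epsilon)$. By \eqref{eq.dual} and Taylor's theorem,
\[
\rho_n=d^{-1/2}\,\nabla A(Z_{n\epsilon})\cdot r_n+O_L(\sqrt d\,\epsilon^4).
\]
Then \eqref{eq.dual} and \eqref{eq.rn} give $\rho_{n+1}-\rho_n=O_L(\sqrt d\,\epsilon^4)$. Interpolate by setting
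\[
\rho((n+u)\epsilon)=\rho_n+(3u^2-2u^3)(\rho_{n+1}-\rho_n),\qquad0\le u\le1.
\]
The function $\rho$ is $C^1$ with $\rho(0)=0$, and its $C^1[-T,T]$ norm is $O_L(\sqrt d\,\epsilon^3)=o(\lambda_d)$. We define $\Dhat=\Dd+\lambda_dc+\rho$, which takes the required values at the times $n\epsilon$.

\medskip\noindent\emph{Step 4: replacing $c$ by $\bd$.} We have $c(0)=\bd(0)=0$. The derivative of $c-\bd$ is
\[
f(t)=[W(0)\circ\phi_t-W(0)]+\int_0^t[W'(t-s)\circ\phi_s-W'(t-s)]\,\md s.
\]
By Lemma \ref{lem.slow}(a), $\Ln{2}{f(t)}=O(d^{-1/2+\delta})$ for every $\delta>0$. Further, $f'(t)\prec1$, because $\{W(0),H\}$, $W'$ and $W''$ are all $\prec1$. Since $f(0)=0$,
\[
\E\sup_{|t|\le T}f(t)^2\le2\int_{-T}^T\Ln{2}{f(t)}\Ln{2}{f'(t)}\,\md t\to0.
\]
Together with Step 3, this proves \eqref{eq.expansion}.

\medskip\noindent\emph{Step 5: the limit.} Lemma \ref{lem.slow}(b) with $F=B$ shows that $W(t)$ and $W'(t)$ are bounded in $L^2$. As in Lemma \ref{lem.tight}, $\bd$ is tight in $C^1$, so we may assume that it converges jointly with $(\Dd,\Vd)$. The $W(s)$ are slow, so they may be included among the arguments of $R$ in \eqref{eq.stein}. The proof of Theorem \ref{thrm.main}(a) then gives $\Dtil\mid(V,b)\sim\SGP(0,V)$. The two limits for $\Dhat$ follow from \eqref{eq.expansion}. If $c_d=O(d^\gamma)$ with $\gamma<1$, then \eqref{eq.var} shows that $b$ is deterministic.

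By Lemma \ref{lem.ibp}, $\E\,W(s)=\E[B\dot A_s]/d$. Also $\E[BA]=0$, as $BA$ is odd in $p$. Hence $\E\,\bd(t)=\E[BA_t]/d$. For the slope, apply the identity $\E[\mathrm{div}\,y]=\E[y\cdot\nabla U]$ to the vector field $y=\nabla^2U\,\nabla U$. This gives
\begin{equation}
\label{eq.frob}
\E\big[\nabla U\cdot(\nabla^2U\,\nabla U-\nabla^3U[P,P])\big]=\E\|\nabla^2U\|_F^2.
\end{equation}
By \eqref{eq.vB},
\[
\{A,B\}=\tfrac16|\nabla^2U\,p|^2+\tfrac1{12}\nabla U\cdot(\nabla^2U\,\nabla U-\nabla^3U[p,p]),
\]
so $\E\,W(0)=\E\|\nabla^2U\|_F^2/(4d)$. Finally, $\E|\nabla U|^2=\E\,\Delta U\le(d\,\E\|\nabla^2U\|_F^2)^{1/2}$. The $L^2$ bounds allow us to pass to the limit in these expectations, which proves \eqref{eq.slope}.
\end{proof}

\subsection{Proof of Corollary \ref{cor.N}}
\label{sec.proof.cor}

\begin{proof}
(a) Let $G$ be $\Dtil$ or $\Dtil+\lambda b$. Given $V$, or $(V,b)$, the process $G$ has $C^1$ paths, and $G(t)$ has a density bounded by $(2\pi V(0))^{-1/2}$. Bulinskaya's lemma \citep[Proposition 1.20]{AzWs2009} states that such a process almost surely has no point at which $G=G'=0$. Almost surely, $G$ is also non-zero at the ends of the interval.

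By Skorokhod's theorem, we may take the convergence in $C^1$ to be almost sure. For large $d$, the approximating function is then strictly monotone and changes sign on a small fixed neighbourhood of each zero of $G$, and it is bounded away from $0$ elsewhere. Each downcrossing of $G$ therefore produces exactly one nearby apogee, and there are no others. This holds for the exact path and also on a grid whose mesh tends to $0$.

(b) A $C^1$ process with law $\SGP(0,V)$ has on average $(T/\pi)\sqrt{-V''(0)/V(0)}$ zeros in $(0,T)$ \citep{Ylv1965}. By symmetry, half of this expectation comes from downcrossings. Part (a) and Fatou's lemma now give the lower bound.

For the upper bound, fix $d$ and abbreviate $\Dd$ to $D$. Let $\sigma=|\nabla U|/\sqrt d$ and $u=\nabla U/|\nabla U|$, and write $P=P_\perp+\eta u$ with $P_\perp\perp u$. Then $\eta\sim\mathsf N(0,1)$ is independent of $(X,P_\perp)$, and $D(0)=\sigma\eta$. In particular, $D$ is almost surely non-zero at all rational multiples of $T$. Counting sign changes on grids of mesh $s=T/n$, and using stationarity and Fatou's lemma, we obtain
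\begin{equation}
\label{eq.kac}
\E\,N^{(d)}(T)\le T\limsup_{s\downarrow0}s^{-1}\,\Pb\big(D(0)>0>D(s)\big).
\end{equation}
Fix $\kappa>0$. By Lemma \ref{lem.tight}, $\Pb(|D(s)-D(0)-sD'(0)|>\kappa s)=O(s^4)$. It therefore suffices to bound the probability of
\[
\mathcal E=\{0<\sigma\eta<s(\kappa-D'(0))\}.
\]
Define the following functions of $(X,P_\perp)$:
\[
Q=\frac{P_\perp\cdot\nabla^2U\,P_\perp-|\nabla U|^2}{\sqrt d},\qquad
\Gamma=\frac{2|u\cdot\nabla^2U\,P_\perp|+|u\cdot\nabla^2U\,u|}{\sqrt d}.
\]
Then $|D'(0)-Q|\le\Gamma\max(|\eta|,\eta^2)$. The eigenvalues of $\nabla^2U$ are at most $\Lambda_1$ in modulus, so $\Gamma\prec d^{-1/2}$.

On $\mathcal E\cap\{\eta\le1\}$ we have $0<\eta<s(\kappa+Q^-+\Gamma)/\sigma$, where $Q^-=\max(-Q,0)$. By independence, this has probability at most $s\,\E[(\kappa+Q^-+\Gamma)/\sigma]/\sqrt{2\pi}$. On $\mathcal E\cap\{\eta>1\}$, the integrable variable $(\kappa+|D'(0)|)/\sigma$ exceeds $1/s$, which has probability $o(s)$. Substitute these bounds into \eqref{eq.kac} and let $\kappa\downarrow0$. Since $1/\sigma$ is bounded in $L^2$, we find that, as $d\to\infty$,
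\[
\E\,N^{(d)}(T)\le\frac{T}{\sqrt{2\pi}}\,\E\Big[\frac{Q^-+\Gamma}{\sigma}\Big]=\frac{T}{\sqrt{2\pi}}\,\E\Big[\frac{D'(0)^-}{\sigma}\Big]+o(1).
\]
By H\"older's inequality, $D'(0)^-/\sigma$ is bounded in $L^{4/3}$. As $\sigma^2=\Vd(0)$, it converges in distribution to $\Dtil'(0)^-/\sqrt{V(0)}$, and so its mean converges too. Given $V$, we have $\Dtil'(0)\sim\mathsf N(0,-V''(0))$. The upper bound therefore matches the lower bound.

If $V$ is deterministic, Lemma \ref{lem.tight} gives $V(0)=\lim\E|\nabla U|^2/d$ and $-V''(0)=\lim\E\dot A^2/d$. By Lemma \ref{lem.ibp} and \eqref{eq.frob}, which needs only Assumptions \ref{ass.one},
\begin{align*}
\E\dot A^2=\E\{A,\dot A\}&=\E\big[2|\nabla^2U\,P|^2+\nabla U\cdot(2\nabla^2U\,\nabla U-\nabla^3U[P,P])\big]\\
&=3\,\E\|\nabla^2U\|_F^2+\E[\nabla U\cdot\nabla^2U\,\nabla U].
\end{align*}
This proves \eqref{eq.rate}.
\end{proof}

\section{Proofs of results in Section \ref{sec.examples}}
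\label{sec.proof.examples}

\subsection{Proof of Proposition \ref{prop.graph}}

\begin{proof}
In the transformed coordinates, use the norm $\|y\|=(\mathrm{tr}M/d)^{1/2}|M^{-1/2}y|_\infty$. Then $|y|\le\sqrt d\|y\|$ and $\|P\|\prec1$. In the rest of the proof, partial derivatives refer to the original coordinates. Set
\[
\ell_{k,i}=\frac1{m_i}\sum_{j_1,\dots,j_k}\ \sup_{|y-X|_\infty\le1}|\partial_i\partial_{j_1}\cdots\partial_{j_k}U(y)|.
\]
On the unit ball about the current point, $\Lambda_k\le\max_i\ell_{k,i}$. Since $\Ln{q}{\ell_{k,i}}\le C_{k,q}$, this maximum is $\prec1$. For any $c>0$,
\[
\E\cosh\big(c\sqrt{\ell_{1,i}}\big)\le1+\sum_{n\ge1}\frac{c^{2n}C_{1,n}^n}{(2n)!}<\infty,
\]
because $C_{1,n}=o(n^2)$. The bound is uniform in $i$ and $d$, so $\exp\sqrt{\Lambda_1}\prec1$.

It remains to check \eqref{eq.moments}. The velocities $u_i=\dot x_i\sim\mathsf N(0,1/m_i)$ satisfy
\[
\dot u_i=-m_i^{-1}\partial_iU,\qquad\ddot u_i=-m_i^{-1}\sum_j(\partial_i\partial_jU)u_j.
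\]
All moments of $u_i$ and $\ddot u_i$ are uniformly bounded, so by \eqref{eq.taylor} the same is true of $\dot u_i$. Up to sign, each of the three vectors in \eqref{eq.moments} has the form $M^{1/2}w$, where $w_i$ is respectively
\[
\dot u_i,\qquad m_i^{-1}\sum_j(\partial_i\partial_jU)\dot u_j,\qquad m_i^{-1}\sum_{j,k}(\partial_i\partial_j\partial_kU)u_ju_k.
\]
These are uniformly bounded in $L^4$ by the inequalities of Minkowski and H\"older. Hence $\Ln{2}{\sum_im_iw_i^2}=O(d)$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop.reg}}

\begin{proof}
Use the norm $|u|/\sqrt d$, for which $\|P\|\prec1$ and $\Lambda_1=O(1)$. The bound on $\sum_jw_jw_j^\top$ gives
\[
|\nabla^3U[u,u']|^2\le C\sum_j(w_j\cdot u)^2(w_j\cdot u')^2\le C'd^{-2\gamma}|u|^2|u'|^2,
\]
so $\Lambda_2=O(d^{1/2-\gamma})$. The first inequality also shows that $|\nabla^3U[P,P]|^2$ has an $L^2$ norm that is $O(\sum_j|w_j|^4)=O(d)$. Applying \eqref{eq.taylor} to $P_t$ gives $\E|\nabla U|^4=O(d^2)$. The same bound holds for $\nabla^2U\,\nabla U$ because the Hessian is bounded.
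\end{proof}

\subsection{Proof of Proposition \ref{prop.counter}}

\begin{proof}
Choose a smooth $f$, supported in $(-1,1)$, with $|f'|,|f''|\le1/4$ and
\[
\int f'''(r)e^{-r^2-f(r)}\,\md r\ne0.
\]
A small multiple of any smooth $f_0$ with this support and $\int f_0'''(r)e^{-r^2}\md r\ne0$ will do. For $d\ge4$, let
\[
U(x)=\tfrac12|x|^2+f(|x|-\sqrt d).
\]
The eigenvalues of the Hessian are $1+f''$ and $1+f'/|x|$, which lie in $[3/4,5/4]$. The third derivative is uniformly bounded in the Euclidean operator norm, so \eqref{eq.deriv} holds with $\beta=1/2$ for the norm $|u|/\sqrt d$. The second and third derivatives of $|x|$ are $O(|x|^{-1})$ and $O(|x|^{-2})$. Therefore
\[
|\nabla^3U[P,P]|\le C\big((P\cdot X/|X|)^2+|P|^2/\sqrt d\big),
\]
and \eqref{eq.moments} follows. By Lemma \ref{lem.tight}, $\Dd$ is tight in $C^1$.

Let $r_d=|X|-\sqrt d$ and $w(r)=r^2+f(r)$. Under a standard Gaussian law, $r_d\Rightarrow\mathsf N(0,1/2)$. Hence, under $\pi$, $r_d\Rightarrow r$, where $r$ has a density proportional to $e^{-w}$. Further,
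\[
P\cdot\nabla^2U\,P=|P|^2+\sqrt d\,f'(r_d)+O_{\Pb}(1),\qquad|\nabla U|^2=d+2\sqrt d\,(r_d+f'(r_d))+O_{\Pb}(1).
\]
It follows that
\[
(\Dd)'(0)=\frac{|P|^2-d}{\sqrt d}-w'(r_d)+o_{\Pb}(1)\Rightarrow\sqrt2\,\mathcal N-w'(r),
\]
where $\mathcal N\sim\mathsf N(0,1)$ is independent of $r$. Integrating by parts gives $\E\,w'(r)=0$ and
\[
\E\,w'(r)^3=2\,\E[w'(r)w''(r)]=2\,\E f'''(r)\ne0.
\]
By tightness, any finite-dimensional limit of $\Dd$ is also a limit in $C^1$, so its derivative at $0$ has this asymmetric law. The increments of a mixture of stationary Gaussian processes are symmetric, and so its derivative must be too. No limit can therefore be such a mixture.
\end{proof}

\end{document}
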